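# Matrix Eigen-decomposition via Implicit Orthonormal Bases: The Optimal Time–Space Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

When many eigenvectors of a sparse matrix are wanted, the $n\times q$ eigenbasis $X$ is much larger than the matrix itself. We determine how much of $X$ has to be stored if matrix–vector products remain available. Suppose that $S$ bits are stored, and that each multiplication by $X$ or $X^\top$ uses $t$ products. For a constant eigen-gap, the threshold for high accuracy is
$$S\,t^2\approx q^2,$$
up to polylogarithmic factors. Below the threshold, the best mean squared error is $\tilde\Theta(1/t)$, the same as with nothing stored. The upper bound comes from a new eigensolver that never forms its basis. The lower bound holds for all adaptive, nonlinear, randomized algorithms with unlimited preprocessing. The same exponents govern complete eigen-decomposition without any gap. In particular, every symmetric matrix with $O(n)$ nonzero entries is diagonalized, to any fixed error in spectral norm, by an orthogonal matrix that can be applied in $n^{4/3+o(1)}$ operations.

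## 1. Introduction

The top $q$ eigenvectors of a symmetric matrix $A$ serve as a coordinate system in dimensionality reduction, spectral clustering and graph signal processing. A basis $X$ is then used through two maps: $x\mapsto X^\top x$ computes coordinates, and $y\mapsto Xy$ rebuilds a vector from them.

Xu et al. (2016) considered the regime in which memory is scarce and $q$ is large. Their doubly stochastic eigensolver reads one block of $A$ and updates one column block of $X$ per step, while keeping $X$ orthonormal. One cost survives both kinds of sampling. The basis occupies $nq$ numbers, and even a one-column step takes $O(nq)$ operations because it multiplies by $X$. In their largest sparse experiment, $X$ has thirteen times as many entries as $A$ has nonzeros.

We ask whether this cost is necessary. Two ways to avoid storing $X$ are known. One can recompute it at every use, with about $q$ products. Or one can store a $q\times q$ orthogonalizing factor and regenerate the rest with a few products. We find the whole curve between these extremes.

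- **Upper bound.** For every $r\le q$, a record of $\tilde O(r^2)$ bits suffices to apply an orthonormal eigenbasis with $\tilde O(q/r)$ products, when the gap is constant. The record is computed with $\tilde O(q)$ products. With $\tilde O(n)$ memory in total, the cost is $\tilde O(1+q/\sqrt n)$ products.
- **Lower bound.** Every method with $S$ bits, $t\ge1$ products and mean squared error $\Delta$ obeys
$$t\,(1+\sqrt S+q\Delta)\ \ge\ q/1100 .$$
This holds already when $A$ is a projector, so that one product projects exactly onto the eigenspace. The difficulty lies entirely in choosing orthonormal coordinates.
- **No gap.** For complete eigen-decomposition to a fixed small error in spectral norm, the trade-off is $t\sqrt S=n^{1\pm o(1)}$.

Section 2 sets up the model and Section 3 builds the eigensolver. Section 4 states the results. Sections 5 and 6 discuss earlier work and remaining questions. The supplementary material at the end contains every proof.

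## 2. Preliminaries

### 2.1. Matrix Eigen-decomposition

Let $A\in\mathbb R^{n\times n}$ be symmetric with spectral norm $\|A\|\le1$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. When $\lambda_q>\lambda_{q+1}$, write $P$ for the orthogonal projector onto the top $q$ eigenvectors. An *eigenbasis* is a point of the Stiefel manifold
$$\mathrm{St}(n,q)=\{X\in\mathbb R^{n\times q}:X^\top X=I\}$$
with $XX^\top=P$. These are exactly the maximizers of $\mathrm{tr}(X^\top AX)$ on $\mathrm{St}(n,q)$.

Given $\delta\in(0,1/2)$, put $L=C_0\ln(n/\delta)$ for a large absolute constant $C_0$. The letter $C$ denotes absolute constants and $K$ denotes factors $L^{O(1)}$. Both may change from line to line, and $\tilde O$ hides factors $K$. "With high probability" means except with probability $n^{O(1)}e^{-L}$. Operations are counted in real arithmetic, while stored information is counted in bits.

### 2.2. Implicit Eigenbases

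**Definition 2.1.** An *$(S,t)$-representation* has three parts.

1. A random seed, independent of $A$.
2. A record of $S$ bits, which is an arbitrary function of $A$ and the seed.
3. Procedures $\mathrm{Enc}:\mathbb R^n\to\mathbb R^q$ and $\mathrm{Dec}:\mathbb R^q\to\mathbb R^n$. Each call sees its input, the seed and the record, and makes at most $t$ adaptive products $v\mapsto Av$. It may use fresh random coins and any measurable computation. Nothing is carried from one call to the next.

The representation refers to an eigenbasis $X$, which may depend on $A$ and the seed. Its *mean squared error* is
$$\Delta=\frac1q\,\mathbb E\|\mathrm{Dec}(y)-Xy\|^2+\frac1q\,\mathbb E\|\mathrm{Enc}(x)-X^\top x\|^2,$$
where $y\sim N(0,I_q)$ and $x\sim N(0,P)$.

We call a representation *$\delta$-accurate* if, with probability at least $1-\delta$ over the seed, every call has error at most $\delta$ times the norm of its input. This is the stronger requirement. After each output is clipped to the norm of its input, it implies $\Delta=O(\delta)$.

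## 3. Implicit Orthonormal Basis

Our eigensolver, IOB-EIGS, splits the basis as $X=[Y,W]$. The seed determines the $q-r$ columns of $Y$. The record determines the $r$ columns of $W$.

### 3.1. Sampling Most of the Columns

For a random $n\times(q-r)$ matrix $G$, set
$$Y=PG\,(G^\top PG)^{-1/2}.$$
If $G$ is Gaussian, then $PG$ has condition number $O(q/r)$. A polynomial of degree $\tilde O(q/r)$ therefore applies $Y$. But a Gaussian $G$ is as large as $X$. We need a fast matrix with the same conditioning, even when $r\ll q$.

Let $N\in[n,2n)$ be a power of two, and let $H$ be the $N\times N$ Hadamard matrix with entries $\pm1$. Let $D_1,D_2$ be independent diagonal matrices of random signs. A *block* with $k$ columns consists of $k$ uniformly chosen distinct columns of $N^{-1/2}D_1HD_2H$, restricted to the first $n$ rows.

With $C_1$ the constant of Lemma 4.2 below, put
$$\alpha=\frac1{2C_1^2L^6},\qquad r_*=\lceil 8C_1^4L^{11}\rceil .$$
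For $r_*\le r<p\le n$, define
$$\rho_1=p,\qquad k_l=\min\{\lceil\alpha\rho_l\rceil,\ \rho_l-r\},\qquad \rho_{l+1}=\rho_l-k_l,$$
and stop when $r$ is reached. Let $G(p,r)$ be the concatenation of independent blocks with $k_1,k_2,\dots$ columns. It has $p-r$ columns and $O(L^7)$ blocks. Hence it is described by $\tilde O(n)$ bits and applied in $\tilde O(n)$ operations.

### 3.2. Recording the Remaining Columns

The matrix $Z=P-YY^\top$ is a projector of rank $r$, and applying it costs $\tilde O(q/r)$ products with $P$. Take a block $\Gamma$ with $\tilde O(r)$ columns. Then $Z\Gamma$ spans the range of $Z$. So $W=Z\Gamma R$ is an orthonormal basis of that range for a suitable $\tilde O(r)\times r$ matrix $R$. Only $R$ needs to be stored.

### 3.3. The Eigensolver (IOB-EIGS)

Suppose that $\mu$ and $\gamma>0$ are given with
$$\lambda_q\ge\mu+\gamma,\qquad\lambda_{q+1}\le\mu-\gamma.\tag{1}$$
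In Algorithm 1, $P$, $Y$ and $Z$ are routines that evaluate polynomials. They are never formed as arrays.

**Algorithm 1** IOB-EIGS

> **Input:** $A,q,\mu,\gamma,r,\delta$.
>
> 1. Replace $r$ by $\min\{q,\max\{r,r_*\}\}$.
> 2. Draw $G=G(q,r)$, which is empty if $r=q$. Draw an independent block $\Gamma$ with $k=\min\{N,\lceil C_1L^2r\rceil\}$ columns.
> 3. Define $Y=PG(G^\top PG)^{-1/2}$ and $Z=P-YY^\top$.
> 4. Compute $\Omega=\Gamma^\top Z\Gamma$, one column at a time.
> 5. Find the top $r$ eigenvectors $Q$ and eigenvalues $\Theta$ of $\Omega$. Round and store $R=Q\Theta^{-1/2}$.
>
> **Output:** $\mathrm{Dec}(y_1,y_2)=Yy_1+Z\Gamma Ry_2$ and $\mathrm{Enc}(x)=(Y^\top x,\ R^\top\Gamma^\top Zx)$.

## 4. Theoretical Analysis

### 4.1. Upper Bound

**Theorem 4.1.** *Assume (1) and let $1\le r\le q$. Algorithm 1 gives a $\delta$-accurate $(S,t)$-representation with*
$$S=\tilde O(r^2),\qquad t=\tilde O\!\left(\frac{q}{\gamma r}\right).$$
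*The seed has $\tilde O(n)$ bits, and each call uses $\tilde O(nt+r^2)$ further operations. Computing the record takes $\tilde O(q/\gamma)$ products, $\tilde O(nq/\gamma+r^3)$ further operations, and $\tilde O(n+r^2+1/\gamma)$ words of memory.*

The proof rests on three lemmas.

**Lemma 4.2.** *There is an absolute constant $C_1\ge1$ with the following property. Let $\Gamma$ be a block with $k$ columns. Fix a matrix $M$ with $n$ columns and an orthogonal projector $\Pi$ of rank $\rho$. With high probability:*

*(a) $\|M\Gamma\|_F^2\le k\big((1+1/L)\|M\|_F^2+C_1L^2\|M\|^2\big)$.*

*(b) $\|M\Gamma\|^2\le\frac54k\|M\|^2+C_1L^2\|M\|_F^2$.*

*(c) If $\rho\ge\max\{L,2k\}$, then $\|\Gamma^\top\Pi\Gamma-\rho I\|\le C_1L^2\sqrt{k\rho}$.*

*(d) If $k\ge\min\{N,C_1L^2\rho\}$, then $\Pi\Gamma\Gamma^\top\Pi\succeq\frac k2\Pi$.*

**Lemma 4.3.** *Fix $0\preceq F\preceq I$ of rank at most $p'$, with at least $p$ eigenvalues equal to $1$. Let $r_*\le r<p$ and $G=G(p,r)$. With high probability, all $p-r$ singular values of $FG$ lie in*
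$$\Big[\frac{r}{K\sqrt p},\ K\sqrt{p'}\Big].$$

**Lemma 4.4.** *On the event of Lemma 4.3, $Y=FG(G^\top F^2G)^{-1/2}$ has orthonormal columns in the range of $F$. Let $\tilde F$ be symmetric with $\|\tilde F-F\|\le\eta\le n^{-C}$. Then a matrix within $n^C\eta$ of $Y$, and its transpose, can be applied using $K(p'/r)\ln(1/\eta)$ products with $\tilde F$. Each product is accompanied by $Kn$ operations.*

### 4.2. Lower Bound

**Theorem 4.5.** *Let $n\ge2q$, and let $A$ be a uniformly random orthogonal projector of rank $q$. If $1\le t\le q/100$, then every $(S,t)$-representation satisfies*
$$\Delta\ \ge\ \frac1{550\,t}-\frac{56\,S\,t}{q^2},\tag{2}$$
*where $\Delta$ is averaged over $A$. Consequently, for every $t\ge1$,*
$$t\,(1+\sqrt S+q\Delta)\ \ge\ q/1100.\tag{3}$$

A method that represents only $q-d$ of the columns can ignore the others, which adds $2d/q$ to $\Delta$. So (3) also shows that the factor $q/r$ in Section 3.1 is necessary.

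Together, the two theorems give a threshold. Let $\Delta^*(S,t)$ be the least worst-case error over all $A$ with $\|A\|\le1$, $\lambda_q\ge2/3$ and $\lambda_{q+1}\le1/3$.

**Corollary 4.6.** *There is $K=(\ln n)^{O(1)}$ such that, for $n\ge2q$ and $K\le t\le q/100$,*
$$St^2\le \frac{q^2}{62000}\ \Longrightarrow\ \frac1{1100\,t}\le\Delta^*(S,t)\le\frac Kt,$$
$$St^2\ge Kq^2\ \Longrightarrow\ \Delta^*(S,t)\le n^{-100}.$$

To prove Theorem 4.5, we run the representation on a projector of the wrong rank. Define
$$\Phi(a,b)=\sqrt2\,\langle a,b\rangle-\tfrac12\|a\|^2-\tfrac12\|b\|^2 .$$
One *round* of our test draws independent $y\sim N(0,I_q)$ and $g\sim N(0,I_n)$, and computes
$$u=A\,\mathrm{Dec}(y),\qquad x=\frac{u+Ag}{\sqrt2},\qquad z=\mathrm{Enc}(x),\qquad \xi=\Phi(y,z)-\Phi(u,x).\tag{4}$$
A round uses at most $2t+2$ products. An exact representation always scores $\xi=0$. Two lemmas describe what happens when the rank drops.

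**Lemma 4.7.** *If $A$ is any orthogonal projector of rank $q-r$, then $\mathbb E\,e^{\xi}=2^{-r/2}$. This holds for every seed, every record and every pair of procedures.*

**Lemma 4.8.** *Let $n\ge2q$ and $1\le r,T\le q/4$. Let $h\ge0$ be the output of a randomized algorithm that makes at most $T$ adaptive products. Write $\mathbb E_d$ for expectation when $A$ is a uniformly random projector of rank $d$. Then*
$$\mathbb E_q\,h\le e^{2Tr^2/q}\,\big(\mathbb E_{q-r}\,h^2\big)^{1/2}.$$

Thus a successful round would give about $r$ nats of evidence against rank $q-r$, while its products can supply only about $tr^2/q$. When $r$ is a small multiple of $q/t$, the record must supply the difference. It must do so in each of about $q/t$ rounds, which takes about $(q/t)^2$ bits.

### 4.3. Complete Eigen-decomposition without a Gap

An *$\varepsilon$-eigen-decomposition* is a pair $(U,\Lambda)$ with
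$$\|A-U\Lambda U^\top\|\le\varepsilon,$$
where $U$ is an $n\times n$ orthogonal matrix and $\Lambda$ is diagonal with nonincreasing entries. Representations of $U$ are defined as in Section 2.2.

**Theorem 4.9.** *Let $\delta=n^{-c}$ for a constant $c\ge2$.*

*(a) Let $1/n\le\varepsilon\le1$ and $1\le r\le n$. Every symmetric $A$ with $\|A\|\le1$ has an $\varepsilon$-eigen-decomposition whose factor $U$ has a $\delta$-accurate representation with*
$$S=\tilde O(r^2/\varepsilon),\qquad t=\frac{n^{1+o(1)}}{\varepsilon^2r}.$$
*Each call uses $\tilde O(nt+r^2/\varepsilon)$ further operations.*

*(b) Let $\varepsilon\le1/4$ and $t\ge1$. Any $\delta$-accurate representation of $\varepsilon$-eigen-decompositions that works for all such $A$ has $t(1+\sqrt S)=\Omega(n/\log n)$.*

Put $m=n+\mathrm{nnz}(A)$ and take $r\approx(nm)^{1/3}$ in (a). Then $U$ and $U^\top$ are applied in
$$(nm)^{2/3}\,n^{o(1)}\,\varepsilon^{-2}$$
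operations. For $m=O(n)$ and fixed $\varepsilon$, this is $n^{4/3+o(1)}$. By (b), every representation in our model has $nt+S\ge n^{4/3-o(1)}$.

## 5. Related Work

Stochastic Riemannian methods (Xu et al., 2016) and block Krylov methods (Musco & Musco, 2015) return an explicit basis. Polynomial filters apply $P$ without a basis (Frostig et al., 2016), and filtered random vectors give approximate spectral embeddings (Tremblay et al., 2016). Neither supplies $q$ orthonormal coordinates. The closest constructions keep a small square factor and regenerate the tall matrix on demand (Rokhlin & Tygert, 2009; Balabanov et al., 2025). This corresponds to the endpoint $r=q$ of Theorem 4.1, and we use the same idea for $W$. The formula for $Y$ is the symmetric orthogonalization of Löwdin (1950).

Fast approximate graph Fourier transforms have been built from Givens rotations (Le Magoarou et al., 2018; Frerix & Bruna, 2019) and from filter banks (Li et al., 2019). These works do not give a subquadratic orthogonal transform with a spectral-norm guarantee for every sparse matrix.

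Our blocks are randomized Hadamard transforms (Ailon & Chazelle, 2009). Lemma 4.2 follows the analyses of Tropp (2008; 2011). The smallest singular value of a nearly square matrix is understood for independent entries (Rudelson & Vershynin, 2009), and Chenakkod et al. (2024) treat sparse embeddings of nearly minimal dimension. Lemma 4.3 recovers the Gaussian order, up to logarithms, at a cost of $\tilde O(n)$ operations however small $r/p$ is.

Simchowitz et al. (2018) bound the number of products needed to find eigenvectors without preprocessing. The conditioning step in Lemma 4.8 is of the kind used there and by Braverman et al. (2020). Trade-offs between stored advice and queries go back to function inversion (Yao, 1990), and charging the advice against many instances is a known device (Chung et al., 2020). Lemma 4.7 is a change of measure in the style of channel-coding converses (Polyanskiy et al., 2010). We know of no earlier trade-off between storage and products for eigenbases.

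## 6. Conclusion

An orthonormal eigenbasis can be used without being formed, and the price is $St^2\approx q^2$. Algorithm 1 attains this up to logarithmic factors, and no algorithm based on matrix–vector products does better.

Three questions remain. Our lower bound concerns products, so it does not exclude methods that exploit individual entries of $A$. It uses both Enc and Dec, and we do not know whether a nonlinear method can provide just one of them more cheaply. Finally, we have not determined the optimal dependence on $\gamma$ and $\varepsilon$.

---

# Supplementary Material

## A. Standard Tools

**(T1) Hanson–Wright** (Rudelson & Vershynin, 2013). Let $\zeta$ be a vector of independent signs and $B$ a fixed square matrix. Except with probability $2e^{-L}$,
$$|\zeta^\top B\zeta-\mathrm{tr}\,B|\le C(\sqrt L\|B\|_F+L\|B\|).$$

**(T2) Matrix Chernoff** (from Tropp, 2011, Theorem 2.2). Draw $w_1,\dots,w_k$ without replacement from a finite family in $\mathbb R^d$ with squared norms at most $\beta$. Let $\Sigma=\mathbb E\,w_1w_1^\top$. Except with probability $de^{-L}$,
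$$\Big\|\sum_jw_jw_j^\top\Big\|\le\tfrac54k\|\Sigma\|+C\beta L.$$
If $\Sigma=I$, then $\sum_jw_jw_j^\top\succeq\frac k2I$ except with probability $de^{-k/(8\beta)}$.

**(T3) Polynomial approximation** (Eremenko & Yuditskii, 2007; Trefethen, 2013, Theorem 8.2). Let $0<w\le2$ and $0<\eta<1/2$.

- Some polynomial of degree $O(w^{-1}\ln(1/\eta))$ maps $[-4,4]$ into $[0,1]$, is at most $\eta$ on $[-4,0]$, and is at least $1-\eta$ on $[w,4]$.
- For $a>0$ and $\kappa\ge1$, some polynomial of degree $O(\kappa\ln(\kappa/\eta))$ approximates $x^{-1/2}$ on $[a,\kappa^2a]$ with relative error $\eta$.

Both can be taken to be rescaled Chebyshev interpolants, whose coefficients are computed by the FFT.

**(T4) Donsker–Varadhan.** For probability measures $\nu_0,\nu_1$ and $\nu_0$-integrable $f$,
$$\mathbb E_{\nu_0}f\le\mathrm{KL}(\nu_0\|\nu_1)+\ln\mathbb E_{\nu_1}e^f.$$

**(T5) Hardy–Littlewood maximal inequality.** Given $n$ points on the line, call $\tau$ *bad* if some interval $[\tau-w,\tau+w]$ contains more than $\beta w$ of them. The bad set has Lebesgue measure at most $6n/\beta$.

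## B. Proofs for Section 4.1

### Proof of Lemma 4.2

Padding with zeros, we may assume $n=N$. Replacing $M$ by $(M^\top M)^{1/2}$, we may assume that $M$ is square. Let $h_i$ be the columns of $H$, and let $O=D_1H/\sqrt n$, which is orthogonal. The candidate columns are $v_i=OD_2h_i$. They satisfy $\frac1n\sum_iv_iv_i^\top=I$.

**(a)** Each $D_2h_i$ is a vector of independent signs. By (T1) and a union bound, for all $i$,
$$\|Mv_i\|^2\le\|M\|_F^2+C\sqrt L\,\|M\|\|M\|_F+CL\|M\|^2.\tag{5}$$
The middle term is at most $\|M\|_F^2/L+C^2L^2\|M\|^2$. Sum over the chosen columns.

**(b)** By (5), $\|Mv_i\|^2\le CL\|M\|_F^2$. Condition on the signs and apply (T2) to the vectors $Mv_i$.

**(d)** If $k=n$, then $\Gamma\Gamma^\top=nI$. Otherwise apply the lower bound in (T2) to the vectors $\Pi v_i$ in the range of $\Pi$. Their squared norms are at most $CL\rho$.

**(c)** Let $\Pi'=O^\top\Pi O$. Applying (T1) to $D_1$ gives $|n\Pi'_{aa}-\rho|\le C\sqrt{L\rho}$ for all $a$.

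The number $v_i^\top\Pi v_j$ is a quadratic form in the signs of $D_2$, with matrix $\mathrm{diag}(h_i)\Pi'\mathrm{diag}(h_j)$. This matrix has norm at most $1$ and Frobenius norm $\sqrt\rho$. Its trace is $\sum_a\Pi'_{aa}h_i(a)h_j(a)$, which is within $C\sqrt{L\rho}$ of $\rho\,1_{i=j}$. So (T1) gives
$$|v_i^\top\Pi v_j-\rho\,1_{i=j}|\le C\sqrt{L\rho}\quad\text{for all }i,j.\tag{6}$$

Let $\Gamma',\Gamma''$ be the columns of $\Gamma$ in two fixed disjoint sets of positions. Given the signs and $\Gamma'$, the columns of $\Gamma''$ are drawn from at least $n/2$ remaining candidates. Apply (T2) to the vectors $\Gamma'^\top\Pi v_i$ for those candidates.

Their squared norms are at most $CkL\rho$ by (6). Their second moment has norm at most $2\|\Pi\Gamma'\|^2$, which is at most $CL^2\rho$ by (b). Therefore
$$\|\Gamma'^\top\Pi\Gamma''\|\le CL\sqrt{k\rho}.$$

Now halve the $k$ positions recursively. The off-diagonal part of $\Gamma^\top\Pi\Gamma$ becomes a sum of at most $L$ block-diagonal matrices, one for each depth. Each has norm at most $CL\sqrt{k\rho}$. The diagonal is controlled by (6). ∎

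### Proof of Lemma 4.3

Let $G_1,G_2,\dots$ be the blocks. By Lemma 4.2(b),
$$\|FG\|^2\le\sum_l\|FG_l\|^2\le Kp'.$$

For the lower bound, choose a projector $\Pi\preceq F^2$ of rank $p$. It suffices to bound the pseudo-inverse of $\Pi G$. Define
$$B_l=\Pi[G_1,\dots,G_{l-1}],\quad M_l=B_l^+,\quad a_l=\|M_l\|^2,\quad f_l=1+\|M_l\|_F^2,$$
with $a_1=0$ and $f_1=1$. Put $\theta=1/L\le1/6$ and $x_l=k_l/\rho_l$. Then $x_l\le2\alpha$, and $x_l\ge\alpha$ for every block except possibly the last.

*One step.* Suppose that $B_l$ has full column rank. Then $\Pi_l=\Pi-B_lM_l$ is a projector of rank $\rho_l$, independent of $G_l$. Let $E_l=\Pi_lG_l$. Lemma 4.2(c) and the choice of $\alpha$ give
$$E_l^\top E_l\succeq(1-\theta)\rho_lI.$$
We have
$$B_{l+1}=[B_l,E_l]\begin{pmatrix}I&M_lG_l\\0&I\end{pmatrix},$$
and the ranges of $B_l$ and $E_l$ are orthogonal. Hence $B_{l+1}$ has full column rank, and
$$M_{l+1}M_{l+1}^\top=\begin{pmatrix}M_lM_l^\top&0\\0&0\end{pmatrix}+\begin{pmatrix}-M_lG_l\\I\end{pmatrix}(E_l^\top E_l)^{-1}\begin{pmatrix}-M_lG_l\\I\end{pmatrix}^{\!\top}.$$
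Take the trace and the norm of this identity. Parts (a) and (b) of Lemma 4.2 give
$$f_{l+1}\le f_l+\frac{x_l}{1-\theta}\big((1+\theta)f_l+C_1L^2a_l\big),\tag{7}$$
$$a_{l+1}\le\Big(1+\frac32x_l\Big)a_l+\frac{2C_1L^2f_l}{\rho_l}.\tag{8}$$

*Induction.* Let $K_0=4C_1L^2/\alpha=8C_1^3L^8$. We claim that, before each block,
$$f_l\le\bar f_l:=(p/\rho_l)^{1+4\theta},\qquad a_l\le\bar a_l:=K_0\bar f_l/\rho_l.$$
This is true for $l=1$. Assume it for $l$. Since $\rho_l\ge r_*$, we have $C_1L^2\bar a_l\le\theta\bar f_l$. So (7) gives
$$f_{l+1}\le\big(1+(1+4\theta)x_l\big)\bar f_l\le(1-x_l)^{-(1+4\theta)}\bar f_l=\bar f_{l+1}.$$
Also, (8) gives
$$a_{l+1}\le\big(1+\tfrac32x_l+\tfrac\alpha2\big)\bar a_l.$$
If $x_l\ge\alpha$, this is at most $(1+2x_l)\bar a_l\le\bar a_{l+1}$. This proves the claim.

For the last block, the same inequality gives $a_{l+1}\le2\bar a_l$. Since $p^{4\theta}\le e^4$, we conclude that
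$$\|(\Pi G)^+\|^2\le2e^4K_0\,p/r^2.\qquad∎$$

### Proof of Lemma 4.4

The first assertion holds because $FG$ has full column rank. Since $r_*<n$, every factor $K$ is at most $n^{O(1)}$. Thus the spectrum of $B=G^\top F^2G$ lies in a known interval $[a,b]\subset[n^{-O(1)},n^{O(1)}]$ with $\sqrt{b/a}\le Kp'/r$.

The matrix $\tilde B=G^\top\tilde F^2G$ is within $n^{O(1)}\eta$ of $B$. So its spectrum lies in $[a/2,2b]$. Let $\pi$ approximate $x^{-1/2}$ on this interval as in (T3), and use $\tilde FG\,\pi(\tilde B)$. This matrix is within $\eta$ of $\tilde FG\tilde B^{-1/2}$.

The formula $B^{-1/2}=\frac2\pi\int_0^\infty(B+s^2I)^{-1}ds$ and the resolvent identity give
$$\|\tilde B^{-1/2}-B^{-1/2}\|\le Ca^{-3/2}\|\tilde B-B\|.$$
The error bound follows. The cost is determined by the degree of the polynomial. ∎

### Proof of Theorem 4.1

Take $\eta=\delta n^{-C}$ with $C$ large. By (T3), a polynomial in $A$ of degree $\tilde O(1/\gamma)$ is within $\eta$ of $P$. Use Lemmas 4.3 and 4.4 with $F=P$ and $p=p'=q$, omitting this step if $r=q$. We can then apply $Y$, $Y^\top$ and $Z$ with error $n^{O(1)}\eta$, using $\tilde O(q/(\gamma r))$ products.

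The matrix $Z$ is a projector of rank $r$, independent of $\Gamma$. By Lemma 4.2(d), $\Omega$ has $r$ eigenvalues in $[1/2,N]$, and its other eigenvalues vanish. The computed $\Omega$ has error $n^{O(1)}\eta$. Round $R$ to multiples of $\eta$. Then $\|R\|\le3$, and
$$(Z\Gamma R)^\top(Z\Gamma R)=R^\top\Omega R$$
is within $n^{O(1)}\eta$ of $I$.

Hence $Z\Gamma R$ is within $n^{O(1)}\eta$ of its polar factor $W$, which is an orthonormal basis of the range of $Z$. So $X=[Y,W]$ is an exact eigenbasis, and both procedures have error at most $\delta$. For $C_0$ large, the total failure probability is at most $\delta$.

The record has $\tilde O(r^2)$ entries of $O(L)$ bits each. Forming $\Omega$ takes $\tilde O(r)$ applications of $Z$, which is $\tilde O(q/\gamma)$ products. Diagonalizing $\Omega$ takes $\tilde O(r^3)$ operations. Each polynomial is evaluated by a three-term recurrence, which keeps only its coefficients and $O(1)$ vectors. ∎

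## C. Proofs for Section 4.2

We may assume that both procedures stop after at most $t$ products and return a vector, whatever the matrix and the record.

### Proof of Lemma 4.7

Let $d=q-r$. Given $y$ and $u$, the vector $x$ has law $N(u/\sqrt2,A/2)$ on the $d$-dimensional range of $A$. Its density with respect to $N(0,A)$ is
$$2^{d/2}\exp\big(\tfrac12\|x\|^2-\|x-u/\sqrt2\|^2\big)=2^{d/2}e^{\Phi(u,x)}.$$
The encoder learns about $y$ only through $x$. Therefore
$$\mathbb E\,e^\xi=2^{d/2}\,\mathbb E\,e^{\Phi(y,\mathrm{Enc}(\bar x))},$$
where $\bar x\sim N(0,A)$ is independent of $y$. For every fixed $z\in\mathbb R^q$, a Gaussian integral gives $\mathbb E_y\,e^{\Phi(y,z)}=2^{-q/2}$. ∎

### Proof of Lemma 4.8

Condition on the coins of the algorithm. Since $A^2=A$, the span of the past queries and answers is invariant under $A$, and $A$ is known on it. So we may assume that there are exactly $T$ queries, each a unit vector orthogonal to this span.

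We claim that after $i$ queries the span has dimension $2i$, and that $A$ restricted to its complement is conditionally a uniform projector of rank $d-i$. Assume this for $i$. The answer to the next query $v$ has the form
$$Av=\beta v+\sqrt{\beta(1-\beta)}\,w,\qquad\beta\sim\mathrm{Beta}\Big(\frac{d-i}2,\frac{n-d-i}2\Big).$$
Here $w$ is a unit vector orthogonal to $v$ and to the earlier span. By rotational invariance, $w$ is uniform and independent of $\beta$. The plane spanned by $v$ and $w$ is invariant, and $A$ has rank one on it. Invariance under rotations that fix this plane gives the claim for $i+1$.

Only the law of $\beta$ depends on $d$. The likelihood ratio $\mathcal L$ of the transcript, for rank $q$ against rank $q-r$, is thus a product of ratios of Beta densities. Put
$$a=\frac{q-i}2,\qquad b=\frac{n-q-i}2,\qquad s=\frac r2.$$
Under rank $q-r$, the conditional second moment of the corresponding factor is
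$$\frac{\mathrm B(a+s,b-s)\,\mathrm B(a-s,b+s)}{\mathrm B(a,b)^2}=\frac{\Gamma(a+s)\Gamma(a-s)}{\Gamma(a)^2}\cdot\frac{\Gamma(b+s)\Gamma(b-s)}{\Gamma(b)^2},$$
where $\mathrm B$ and $\Gamma$ here denote the beta and gamma functions.

We have $a-s,\ b-s\ge q/4\ge1$. Also $(\ln\Gamma)''(x)\le2/x$ for $x\ge1$. So the logarithm of this moment is at most $2s^2\cdot8/q=4r^2/q$.

Hence $\mathbb E_{q-r}\mathcal L^2\le e^{4Tr^2/q}$. Apply Cauchy–Schwarz to $\mathbb E_qh=\mathbb E_{q-r}[\mathcal Lh]$. ∎

### Proof of Theorem 4.5

We may assume $\Delta<\infty$. Put
$$k=\Big\lfloor\frac q{16t}\Big\rfloor,\qquad r=\Big\lfloor\frac q{100t}\Big\rfloor .$$
Run $k$ rounds of (4), and let $\Xi$ be the sum of the scores. This takes $T=k(2t+2)\le4kt\le q/4$ products.

We compare two laws for the matrix, the seed, the record, the coins and the vectors $y,g$ of all rounds. In both, $A$ is a uniform projector of rank $q$.

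*The law $\nu_1$.* The record is uniform on $\{0,1\}^S$ and independent of everything else. The rounds are run as in (4). Then $e^{\Xi/2}$ is the output of an ordinary algorithm with $T$ products. Given the matrix, the seed and the record, its rounds are independent. Lemmas 4.7 and 4.8 yield
$$\ln\mathbb E_{\nu_1}e^{\Xi/2}\le\frac{2Tr^2}q-\frac{kr\ln2}4.\tag{9}$$

*The law $\nu_0$.* The record is the correct one. In each round let $e=u-Xy$, which lies in the range of $A$. Draw $g=g_0-e$, with a fresh $g_0\sim N(0,I_n)$. Then
$$x=\frac{Xy+Ag_0}{\sqrt2}.$$
Given $A$ and the seed, $x$ has law $N(0,A)$, and
$$\mathbb E[x\mid y]=Xy/\sqrt2,\qquad\mathbb E[y\mid x]=X^\top x/\sqrt2.\tag{10}$$

Let $e'=z-X^\top x$, and write $\mathcal E=\mathbb E\|e\|^2$ and $\mathcal E'=\mathbb E\|e'\|^2$. Since $e=A(\mathrm{Dec}(y)-Xy)$, we have $\mathcal E+\mathcal E'\le q\Delta$. Expanding $\Phi$ gives
$$\Phi(u,x)=\Phi(Xy,x)+\langle e,\sqrt2x-Xy\rangle-\tfrac12\|e\|^2,$$
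$$\Phi(y,z)=\Phi(y,X^\top x)+\langle e',\sqrt2y-X^\top x\rangle-\tfrac12\|e'\|^2.$$

The first terms on the right are equal, because $X$ is an isometry onto the range of $A$. Given $A$ and the seed, $e$ depends only on $y$ and the decoder's coins, and $e'$ depends only on $x$ and the encoder's coins. So both inner products have mean zero by (10). Thus
$$\mathbb E_{\nu_0}\Xi=\frac k2(\mathcal E-\mathcal E').\tag{11}$$

*Comparison.* The two laws differ only in the record and in the conditional means of the vectors $g$. By the chain rule,
$$\mathrm{KL}(\nu_0\|\nu_1)=S\ln2+\frac k2\,\mathcal E.\tag{12}$$
Apply (T4) to $\Xi/2$ and insert (9), (11) and (12):
$$\frac k4(\mathcal E-\mathcal E')\le S\ln2+\frac k2\,\mathcal E+\frac{8ktr^2}q-\frac{kr\ln2}4.$$
Rearranging,
$$q\Delta\ \ge\ \mathcal E+\mathcal E'\ \ge\ r\Big(\ln2-\frac{32tr}q\Big)-\frac{4S\ln2}k.$$
Here $32tr/q\le0.32$, $r\ge q/(200t)$ and $k\ge q/(20t)$. This proves (2).

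Inequality (3) is immediate if $t>q/100$ or $St^2>q^2/62000$. In the remaining case, (2) gives $\Delta\ge1/(1100t)$. ∎

### Proof of Corollary 4.6

Projectors of rank $q$ belong to the class, so the lower bound follows from (2).

Apply Theorem 4.1 with $\mu=1/2$, $\gamma=1/6$ and $\delta=n^{-102}$. Write its bounds as $K_1r^2$ bits and $K_1q/r$ products. For $K_1\le t\le q$, take $r=\lceil K_1q/t\rceil$. Then $t$ products and $4K_1^3q^2/t^2$ bits give $\Delta\le n^{-100}$.

With no record, use only $Y$ and treat $W$ as zero. This gives
$$\Delta\le\frac{2\max\{r,r_*\}}q+O(\delta)\le\frac Kt.\qquad∎$$

## D. Proof of Theorem 4.9

### Part (a)

We may assume $r_*\le r\le n$.

*Cutting the spectrum.* By (T5) with $\beta=24n/\varepsilon$, every interval of length $\varepsilon/2$ contains a point that is not bad for the eigenvalues of $A$. Cover $[-2,2]$ by consecutive intervals of this length, and choose one such point in each.

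Put $B=2\beta$. Round the chosen points to $O(\log n)$ bits, with error at most $1/(2B)$. The resulting cuts $\tau$ are at most $2\varepsilon$ apart and satisfy
$$\#\{i:|\lambda_i-\tau|\le w\}\le Bw\qquad\text{for all }w\ge1/(2B).\tag{13}$$

We construct an orthonormal basis for the invariant subspace of each slice $J=(\tau,\tau']$ between consecutive cuts. Let $U$ list these bases from the top slice downward, and let $\Lambda$ hold the slice midpoints. Then $(U,\Lambda)$ is an $\varepsilon$-eigen-decomposition.

*Levels.* Fix a slice, and let $P_J$ be its spectral projector. Put
$$\ell=\lceil\sqrt{\ln n}\,\rceil,\qquad b=(n/r)^{1/\ell},\qquad r_l=\lceil nb^{-l}\rceil,\qquad w_l=\frac{r_l}{2B}.$$
By (13), at most $r_l$ eigenvalues lie within $w_l$ of the two endpoints.

Choose a function with values in $[0,1]$ that vanishes outside $J$ and equals $1$ on $[\tau+w_l,\tau'-w_l]$. By (T3), we can choose it within $\eta$ of a polynomial of degree $O((B/r_l)\ln(1/\eta))$. To do so, multiply two step polynomials and reset the values to $0$ or $1$ where required. Let $F_l$ be this function of $A$.

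We build matrices $Y_l$ with orthonormal columns in the range of $P_J$. The number $d_l$ of missing columns will satisfy $d_l\le2r_l$. Start with $Y_0$ empty. Given $Y_{l-1}$, set
$$Z_l=(I-Y_{l-1}Y_{l-1}^\top)\,F_l\,(I-Y_{l-1}Y_{l-1}^\top).$$
Then $0\preceq Z_l\preceq I$. Its range lies in that of $P_J-Y_{l-1}Y_{l-1}^\top$, so its rank is at most $d_{l-1}$. It is the identity on $\ker(F_l-I)\cap\ker Y_{l-1}^\top$, which has dimension at least $p=d_{l-1}-r_l$.

If $p\le r_l$, put $Y_l=Y_{l-1}$. Otherwise apply Lemmas 4.3 and 4.4 to $Z_l$ with a fresh $G(p,r_l)$, and append the resulting $p-r_l$ columns. In both cases $d_l\le2r_l$.

*Cost of the levels.* Each level multiplies the approximation error by $n^{O(1)}$. So $\eta=\delta n^{-C\ell}$ suffices, and $\ln(1/\eta)\le K$. Let $c_l$ be the number of products needed to apply $Y_l$ or $Y_l^\top$. Lemma 4.4 gives
$$c_l\le K\,\frac{r_{l-1}}{r_l}\Big(\frac B{r_l}+c_{l-1}\Big).$$
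Since $r_{l-1}/r_l\le2b$, it follows that
$$r_lc_l\le K(2bB+r_{l-1}c_{l-1}).$$
With $c_0=0$ and $r_\ell=r$, we obtain
$$c_\ell\le\frac{2b\ell K^\ell B}r=\frac{n^{1+o(1)}}{\varepsilon r}.$$
The same recursion bounds the other arithmetic, in units of $Kn$ operations.

*Completing the slice.* Let $F_+$ be a filter of the same kind that equals $1$ on $J$ and vanishes outside $[\tau-w_\ell,\tau'+w_\ell]$. Then $Z=F_+-Y_\ell Y_\ell^\top$ has rank at most $3r$. Let $W$ be any orthonormal basis of the range of $P_J-Y_\ell Y_\ell^\top$. It has at most $2r$ columns, and $ZW=W$.

Let $\Pi$ project onto the range of $Z$. Draw a fresh block $\Gamma$ with $\min\{N,\lceil3C_1L^2r\rceil\}$ columns, and put $R=(\Pi\Gamma)^+W$. By Lemma 4.2(d), $\Pi\Gamma R=W$ and $\|R\|\le2$. Hence
$$Z\Gamma R=Z\Pi\Gamma R=W.$$
So $[Y_\ell,\ Z\Gamma R]$ is an exact orthonormal basis for the slice.

The record holds the cuts, the integers $d_l$, and the matrix $R$ rounded to $O(\log n)$ bits per entry. Summing the costs over the $O(1/\varepsilon)$ slices, with a union bound for the failure probability, proves (a).

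### Part (b)

Let $A$ be a uniform projector of rank $q=\lfloor n/2\rfloor$, and let $U_1$ be the first $q$ columns of $U$. By Weyl's inequality, the first $q$ entries of $\Lambda$ are within $\varepsilon$ of $1$. So $E=I-U_1^\top AU_1$ satisfies $\|E\|\le2\varepsilon\le1/2$. Therefore
$$X=AU_1(I-E)^{-1/2}$$
is an eigenbasis.

The binomial series for $(I-E)^{-1/2}$ has coefficients in $(0,1]$. Evaluate its first $O(\log n)$ terms by Horner's rule, using the procedures for $U$ and $U^\top$. Each step adds an error of $O(\delta)$ times the input norm, and halves the earlier errors.

After clipping the outputs, we have an $(S,O(t\log n))$-representation of $X$ with $\Delta=O(n^{-2})$. Inequality (3) now gives $t(1+\sqrt S)=\Omega(n/\log n)$. ∎
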